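# When splitting parameters can be predicted from small systems: kernel learning for tame problems and a barrier for two-dimensional stencils

Claude

*Autonomous unpublished manuscript*

**Abstract.** Regression on small systems is used to choose the splitting parameters of large ones. We prove a guarantee for this extrapolation and show that it cannot hold in general. A tuning problem is called tame if its convergence factor is a globally subanalytic function of the size and the parameters, and is continuous in the parameters on a compact box. This covers the Fourier convergence factors of constant-coefficient splittings. For every tame problem, multitask Gaussian process regression with one explicit kernel library selects the right kernel and predicts the optimal parameters at all larger sizes with exponentially small error. The training sizes must exceed a problem-dependent threshold, and the data must be exponentially accurate. If the optimal factor lies in $(0,1)$, systems of size $O(\log N)$, tuned to $O(\log N)$ digits, give an asymptotically optimal iteration count at size $N$. We then consider the matrix splitting Kronecker product method with backward Euler on arbitrarily long time intervals. The spatial matrices are symmetric positive definite block stencils on an $n\times n$ grid, with constant coefficients and boundary closures. The size at which training data become informative has no computable bound. Moreover, for each $\gamma>0$ there is a fixed family for which choosing parameters within a factor $n^\gamma$ of the optimal iteration count is PSPACE-hard. The hard families are specially designed networks and do not come from uniformly elliptic equations.

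**AMS subject classifications:** 65F10, 62F15, 65B05, 68Q17

**Key words:** Parameter prediction, kernel learning, time-dependent linear systems, matrix splitting Kronecker product method, undecidability.

## 1 Introduction

We are concerned with time-dependent linear systems (TDLSs)

$$\dot u(t)=-Ku(t)+f(t),\qquad u(0)=u_0. \tag{1.1}$$

An implicit time discretization turns (1.1) into one sparse system $Q\boldsymbol u=\boldsymbol b$. Its size is governed by an integer, such as the number of time steps or of grid points per direction.

Splitting iterations for such systems include successive over-relaxation (SOR) [22], Chen's Kronecker product splittings [4], and the matrix splitting Kronecker product (MSKP) method [12]. Their speed depends strongly on a few parameters, and searching for these on a large system is expensive. Jiang, Su and Zhang [11] proposed tuning small systems and extrapolating in the size by Gaussian process regression (GPR). Jiang, Zhang and Zhou [12] developed this into the multitask kernel-learning (MTKL) method, which predicts several parameters together and learns its kernel from a library.

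However, the regression is evaluated outside its training range, and the available theory does not cover this step. The error analysis of Sun and Zhang [20] is based on the fill distance of the training points, so it concerns interpolation. Khodak et al. [15] bound the regret of learning the SOR parameter over a sequence of instances. Probabilistic Richardson extrapolation [18, 19] uses GPR to estimate a continuum limit under assumptions on the error expansion. Two questions remain. Which kernel library, if any, guarantees good parameters at much larger sizes? Can the optimal parameters of a constant-coefficient problem always be predicted?

In this work we answer both questions.

1. For tame problems, a library of fractional-power kernels and a simple selection rule give exponential accuracy on the whole half-line of larger sizes (Theorem 2.4). The data must be accurate and the training sizes large enough. The library does not depend on the equation, the splitting or the number of parameters.
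2. There are pairs of two-dimensional stencils whose MSKP convergence factors agree exactly below a size $N_0$, while from $N_0$ on no parameters are good for both. No computable function of the stencil size bounds $N_0$ (Theorem 4.2).
3. Knowing the stencil does not remove the difficulty. For a fixed two-dimensional family, prediction within a prescribed polynomial factor is PSPACE-hard (Theorem 4.3). The hard sizes are sparse in two dimensions. In three dimensions every large size encodes an instance.

The last two results concern backward Euler, with convergence measured uniformly in the number of time steps. They also hold for SOR applied to the spatial matrix.

Several ideas come from elsewhere. The first result combines the Puiseux expansions of van den Dries [7] with a classical Blaschke product argument; see [6, 21] for related estimates on analytic continuation. The other two use automata on a grid [2, 14] and Minsky's encoding of counters [17]. Gamarnik [9] used counter machines to prove undecidability for constrained random walks, and Fefferman and Lin [8] related space-bounded computation to the smallest eigenvalue of a sparse matrix. Our statements are modelled on results for quantum spin systems [1, 5, 10]. Those concern matrices of order exponential in the number of sites, whereas ours are ordinary grid matrices.

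Section 2 presents the prediction method and its analysis. Section 3 applies it to TDLSs. Section 4 constructs the hard examples, and Section 5 lists remaining questions.

## 2 MTKL method with fractional-power kernels

Let $\rho(x,\theta)\ge0$ be the convergence factor of an iteration at size $x$ with parameters $\theta\in\Theta\subset\mathbb R^M$. Put $\rho^*(x)=\inf_\theta\rho(x,\theta)$. When $0<\rho^*(x)<1$, we measure the quality of $\theta$ by the ratio of asymptotic iteration counts,

$$\operatorname{loss}(x,\theta)=\frac{\ln\rho^*(x)}{\ln\rho(x,\theta)},$$

and set $\operatorname{loss}=\infty$ if $\rho(x,\theta)\ge1$. The function $-\ln\rho/(1-\rho)$ decreases on $(0,1)$. Hence, for $\rho(x,\theta)<1$,

$$\operatorname{loss}(x,\theta)\ge\frac{1-\rho^*(x)}{1-\rho(x,\theta)}. \tag{2.1}$$

A set is *globally subanalytic* if it is obtained by Boolean operations, products and projections from semialgebraic sets and graphs of analytic functions restricted to compact boxes. A function is globally subanalytic if its graph is. Anything defined from such functions by inequalities and quantifiers over real variables is again globally subanalytic.

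**Definition 2.1.** A tuning problem is *tame* if $\Theta$ is a compact box and $\rho$ extends to a globally subanalytic function on $[x_0,\infty)\times\Theta$ that is continuous in $\theta$. We write $\theta^*(x)$ for the lexicographically smallest minimizer of $\rho(x,\cdot)$.

The objective may be nonsmooth and nonconvex, and may have many minimizers. Examples are given in Section 3.2. We need one published fact.

**Lemma 2.2 ([7]).** *If $g:[x_0,\infty)\to\mathbb R$ is bounded and globally subanalytic, there are an integer $q\ge1$ and a convergent power series $F$ such that $g(x)=F(x^{-1/q})$ for all large $x$.*

### 2.1 Multitask GPR

Fix positive integers $J$ and $\Delta$, and put $n=J\Delta$. The training sizes are

$$x_j=n+j\Delta,\qquad j=0,\dots,J,$$

so they lie in $[n,2n]$. The data $y_j\in\mathbb R^M$ satisfy

$$\sum_{j=0}^J|y_j-\theta^*(x_j)|^2\le\sigma^2,\qquad \sigma=e^{-5J}. \tag{2.2}$$

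We use the multitask model of [3, 12] with any fixed positive definite task covariance $K^t\in\mathbb R^{M\times M}$. For a kernel $k$, let $K^x=(k(x_i,x_j))$ and $k_x=(k(x_j,x))_j$. Stack the data by tasks in a vector $\boldsymbol y$. The posterior mean and the data-fit term of the log marginal likelihood are

$$\mu(x)=(K^t\otimes k_x)^T\Sigma^{-1}\boldsymbol y,\qquad E=\boldsymbol y^T\Sigma^{-1}\boldsymbol y,\qquad \Sigma=K^t\otimes K^x+\sigma^2I .$$

Let $\mathcal H$ be the Hilbert space with reproducing kernel $K^tk$. By the equivalence of GPR and kernel ridge regression [13],

$$E=\min_{g\in\mathcal H}\Big(\|g\|_{\mathcal H}^2+\sigma^{-2}\sum_j|g(x_j)-y_j|^2\Big), \tag{2.3}$$

and the minimum is attained at $g=\mu$.

### 2.2 Kernel learning approach

Our library is $\{k_q:q=1,2,\dots\}$, where

$$k_q(x,x')=\frac1{1-z_q(x)z_q(x')},\qquad z_q(x)=\Big(\frac n{ex}\Big)^{1/q}.$$

The space $\mathcal H_q$ of $K^tk_q$ consists of the functions $g=\sum_{i\ge0}g_iz_q^i$, with $g_i\in\mathbb R^M$, for which

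$$\|g\|_{\mathcal H_q}^2=\sum_i g_i^T(K^t)^{-1}g_i<\infty .$$

Since $z_q=z_{qq'}^{q'}$, the space $\mathcal H_q$ is contained isometrically in $\mathcal H_{qq'}$. Write $\mu_q$ and $E_q$ for the quantities belonging to $k_q$.

**Algorithm 1 (parameter prediction).**

1. Find the least $q\ge1$ with $E_q\le J$, and call it $\hat q$.
2. For a size $N\ge n$, return the projection $\hat\theta(N)$ of $\mu_{\hat q}(N)$ onto $\Theta$.

### 2.3 Convergence analysis of the prediction

We first show that a function which is small at the training sizes is small at all larger sizes. Let $H^2$ be the Hardy space of the unit disc, normed by the $\ell^2$ norm of the Taylor coefficients.

**Lemma 2.3.** *Let $r=e^{-1/q}$ and $C_q=3(1-r^2)^{-1/2}$. Suppose that $\|g\|_{H^2}\le1$ and $|g(z_q(x_j))|\le\sigma$ for $j=0,\dots,J$. Then*

$$|g(z)|\le C_qe^{-J/q}\quad(0\le z\le r),\qquad |g(z)|\le C_q\cosh(1/q)^{-J}\quad(|z|\le r).$$

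*Proof.* Write $\zeta_j=z_q(x_j)=e^{-t_j/q}$, where $t_j=1+\ln(1+j/J)$. Put

$$b_j(z)=\frac{z-\zeta_j}{1-\zeta_jz},\qquad B=\prod_{j=0}^Jb_j,\qquad B_j=B/b_j .$$

We have $|t_i-t_j|\ge|i-j|/(2J)$. By convexity, $\sinh((t_i+t_j)/2q)\le\sinh(1+\ln2)/q<e/q$. Therefore

$$|b_i(\zeta_j)|=\frac{\sinh(|t_i-t_j|/2q)}{\sinh((t_i+t_j)/2q)}\ge\frac{|i-j|}{4eJ},$$

and

$$|B_j(\zeta_j)|\ge\frac{j!\,(J-j)!}{(4eJ)^J}\ge\frac{J!}{(8eJ)^J}\ge(8e^2)^{-J}.$$

The numbers $w_j=g(\zeta_j)/B_j(\zeta_j)$ thus satisfy $\sum_j|w_j|\le(J+1)(8e^{-3})^J\le1$.

The function $g-\sum_jw_jB_j$ vanishes at every $\zeta_j$ and has norm at most 2. It therefore equals $B\phi$ with $\|\phi\|_{H^2}\le2$. If $|z|\le r$ and $|b_j(z)|\le\vartheta\le1$ for all $j$, then

$$|g(z)|\le\vartheta^J+2\vartheta^{J+1}(1-r^2)^{-1/2}\le C_q\vartheta^J .$$

All $\zeta_j$ lie in $[0,r]$. We may therefore take $\vartheta=r$ on $[0,r]$, and $\vartheta=2r/(1+r^2)=1/\cosh(1/q)$ on the disc $|z|\le r$. ∎

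**Theorem 2.4.** *For every tame problem there is a least integer $q_*\ge1$ such that $\theta^*(x)$ is a convergent power series in $x^{-1/q_*}$ for large $x$. There are constants $n_0,C,c>0$, depending only on the problem and on $K^t$, such that the following holds whenever $n\ge n_0$, $J\ge C\ln n$ and (2.2) is satisfied.*

1. *Algorithm 1 selects $\hat q=q_*$.*
2. *$\sup_{N\ge n}|\hat\theta(N)-\theta^*(N)|\le Ce^{-J/q_*}$.*
3. *If $0<\rho^*(x)<1$ for all large $x$, then*
$$\operatorname{loss}(N,\hat\theta(N))\le\frac N{N-1}\qquad\text{for } n\le N\le e^{cJ}.$$

*Proof.* Below, $C'$ denotes constants depending only on the problem and on $K^t$.

The function $\theta^*$ is bounded and globally subanalytic. Applying Lemma 2.2 to its components and taking a common denominator shows that $q_*$ exists. For large $n$ and all $x\ge n$,

$$\theta^*(x)=\sum_{i\ge0}c_ix^{-i/q_*}=\sum_{i\ge0}c_i(e/n)^{i/q_*}z_{q_*}(x)^i . \tag{2.4}$$

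The series $\sum_ic_iw^i$ has a positive radius of convergence, so $\|\theta^*\|_{\mathcal H_{q_*}}\le C'$ for $n\ge n_0$. Taking $g=\theta^*$ in (2.3) gives $E_{q_*}\le C'\le J$. Hence $\hat q\le q_*$.

Suppose that $E_q\le J$ for some $q<q_*$. By (2.2) and (2.3), the difference $g=\mu_q-\theta^*\in\mathcal H_{qq_*}$ satisfies

$$\|g\|_{\mathcal H_{qq_*}}\le C'\sqrt J,\qquad |g(x_j)|\le(\sqrt J+1)\sigma .$$

By the minimality of $q_*$, there is an index $i$, depending only on the problem and on $q$, with $c_i\ne0$ and $q_*\nmid iq$. As a series in $z_{qq_*}$, the function $\mu_q$ contains only powers divisible by $q_*$. The coefficient of $z_{qq_*}^{iq}$ in $g$ is therefore $-c_i(e/n)^{i/q_*}$. The second bound of Lemma 2.3 and Cauchy's estimate give

$$|c_i|(e/n)^{i/q_*}\le C'\sqrt J\,\cosh\big(1/(qq_*)\big)^{-J}.$$

This is false for $J\ge C\ln n$ if $C$ is large. Only finitely many $q$ occur, so part 1 follows.

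For $q=q_*$ we have $E_q\le C'$. Thus $g=\mu_{q_*}-\theta^*$ has norm at most $C'$ and satisfies $|g(x_j)|\le C'\sigma$. Sizes $N\ge n$ correspond to $0<z_{q_*}(N)\le e^{-1/q_*}$. The first bound of Lemma 2.3 proves part 2, because projection onto $\Theta$ does not increase the distance to $\theta^*(N)$.

For part 3, let $\delta(x)$ be the supremum of all $\delta\le1$ such that

$$\theta\in\Theta,\ |\theta-\theta^*(x)|<\delta\quad\Longrightarrow\quad\rho(x,\theta)\le\rho^*(x)\Big(1+\frac{1-\rho^*(x)}x\Big).$$

For large $x$ this function is positive, by continuity in $\theta$. It is also bounded and globally subanalytic. Lemma 2.2 gives $\kappa>0$ with $\delta(x)\ge x^{-\kappa}$ for large $x$. Take $c=1/(2\kappa q_*)$ and enlarge $n_0$ if necessary. For $n\le N\le e^{cJ}$, part 2 yields $|\hat\theta(N)-\theta^*(N)|<\delta(N)$. Consequently,

$$\ln\rho(N,\hat\theta(N))\le\ln\rho^*(N)+\frac{1-\rho^*(N)}N\le\Big(1-\frac1N\Big)\ln\rho^*(N).\qquad∎$$

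With $\Delta=1$, a large target size $N$ requires only training sizes $O(\log N)$ and data with $O(\log N)$ digits.

**Remark 2.5.** The exponential rate is optimal up to a logarithm in the exponent. The two parameter laws $\pm\prod_{j=1}^{2n}(1/j-1/x)$ are bounded by $3/2$ for complex $|x|\ge2$ and agree at all sizes up to $2n$. Their limits differ by $2/(2n)!$.

An upper limit on $N$ in part 3 is also necessary. For $\rho=\min\{1,\tfrac12+x|\theta-\theta_0|\}$, the data $y_j=0$ are admissible for both values $\theta_0=\pm\sigma/\sqrt{J+1}$. No $\theta$ gives convergence for both once $N\ge\sqrt{J+1}/\sigma$.

## 3 Solving TDLSs

### 3.1 MSKP method

Taking $m$ backward Euler steps of length $\tau$ in (1.1) gives

$$Q=A\otimes I+I\otimes\tau K,\qquad A=I-Z,$$

where $Z$ is the $m\times m$ lower shift. For $\alpha,\beta>0$ and $0\le\omega<2$, the MSKP method [12] has the iteration matrix

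$$T=I-P^{-1}Q,\qquad P=\frac{2}{(\alpha+\beta)(2-\omega)}(A+\alpha I)\otimes(\tau K+\beta I).$$

For symmetric positive definite $K$ we use the convergence factor

$$\rho=\sup_m\|T\|_2. \tag{3.1}$$

The next lemma shows that (3.1) gives the exact worst-case iteration count on long time intervals. It also shows that good parameters reveal the smallest eigenvalue of $K$.

**Lemma 3.1.** *Let $\tau K$ be symmetric, with extreme eigenvalues $\lambda>0$ and $\Lambda\ge1$. Put $a=\min\{\alpha,1\}$ and*

$$\psi(s,\mu)=\frac{(1-\omega/2)(\alpha+\beta)(s+\mu)}{(s+\alpha)(\mu+\beta)} .$$

*Then $\sup_m\|T^k\|_2=\rho^k$ for every $k$, and*

$$\rho=\max_{s\in\{0,2\},\ \mu\in\{\lambda,\Lambda\}}|1-\psi(s,\mu)|. \tag{3.2}$$

*Moreover,*

$$1-\rho\le3\min\{a,\lambda/a\},\qquad 1-\rho^*\ge\tfrac35\sqrt{\min\{\lambda,1\}} . \tag{3.3}$$

*Proof.* In an orthonormal eigenbasis of $K$, the matrix $T$ is a direct sum of lower triangular Toeplitz matrices with symbols $1-\psi(1-z,\mu)$. These symbols are analytic on $|z|\le1$. The supremum over $m$ of the norm of such a matrix is the maximum modulus of its symbol, and the same holds for its powers.

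The map $s\mapsto1-\psi(s,\mu)$ is constant or a real Möbius transformation. It sends $|s-1|\le1$ to a disc whose real diameter joins the images of $0$ and $2$. For real $s$, the function $\psi$ is monotone in $\mu$. This proves (3.2).

For the first inequality in (3.3) we may assume $\rho<1$. The four values of $\psi$ in (3.2) then lie in $[1-\rho,2]$. Hence

$$1-\rho\le\frac{2\psi(2,\Lambda)}{\psi(0,\Lambda)}=\frac{2\alpha(2+\Lambda)}{(2+\alpha)\Lambda}\le3\alpha,\qquad 1-\rho\le\frac{2\psi(0,\lambda)}{\psi(2,\lambda)}=\frac{2\lambda(2+\alpha)}{(2+\lambda)\alpha}\le\frac{3\lambda}a .$$

Together with $1-\rho\le1$, this gives the claim.

For the second inequality, let $\lambda_0=\min\{\lambda,1\}$ and $r=\sqrt{\lambda_0(2+\lambda_0)}$. Choose $\alpha=r+\lambda_0$, $\beta=r-\lambda_0$ and $\omega=0$. Then

$$1-\psi(s,\mu)=\frac{s+\lambda_0-r}{s+\lambda_0+r}\cdot\frac{\mu-\lambda_0-r}{\mu-\lambda_0+r}.$$

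The second factor has modulus at most 1. Evaluating the first at $s=0$ and $s=2$ gives

$$1-\rho\ge\frac{2\sqrt{\lambda_0}}{\sqrt{2+\lambda_0}+\sqrt{\lambda_0}}\ge\tfrac35\sqrt{\lambda_0}.\qquad∎$$

### 3.2 Tame tuning problems

**Proposition 3.2.** *The following problems are tame.*

1. *Fourier analysis of a splitting. Here $h=1/x$, and $\rho$ is the maximum over $\xi\in[\pi h,\pi-\pi h]^d$, or over $\xi\in[-\pi,\pi]^d$, of the spectral radius or norm of a matrix symbol. Its entries are rational in $e^{i\xi_1},\dots,e^{i\xi_d},h,\theta$, with no poles at these frequencies for $\theta$ in a compact box.*
2. *MSKP for the five-point diffusion problem on the unit square, with Dirichlet conditions and $\tau=h=1/x$. The objective is (3.2) on $[0,5]^2\times[0,2]$, truncated at 1 and set equal to 1 at $\alpha=0$.*
3. *MSKP on $[0,1]$ for any fixed matrix $K$, with the number $x=m$ of time steps as size. Here $u_0=0$, the source $f\ne0$ is an exponential polynomial, and the iteration starts from zero. The objective is the residual reduction $(\|\boldsymbol r^{(k)}\|_2/\|\boldsymbol r^{(0)}\|_2)^{1/k}$ for a fixed $k$. The parameters $(\alpha/\tau,\beta/\tau,\omega)$ range over a compact box on which $K+(\beta/\tau)I$ is invertible.*

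*Proof.* In case 1, the spectral radius and the norm are continuous semialgebraic functions of the matrix entries. Sine and cosine are used only on a compact interval. Taking the maximum preserves global subanalyticity and continuity in $\theta$.

In case 2, substitute $\lambda=8h^{-1}\sin^2(\pi h/2)$ and $\Lambda=8h^{-1}\cos^2(\pi h/2)$ in (3.2). Continuity at $\alpha=0$ follows from the bound $1-\rho\le3\alpha$.

In case 3, put $D=(A+\alpha I)/\tau$. Then $T=I\otimes C_0+D^{-1}\otimes C_1$, where $C_0$ and $C_1$ are analytic in the scaled parameters and independent of $\tau$. Since $P$ and $Q$ commute, $\boldsymbol r^{(k)}=T^k\boldsymbol r^{(0)}$. At the $j$-th time step, $\boldsymbol r^{(k)}/\tau$ is therefore a combination of $v_j^0,\dots,v_j^k$ with analytic matrix coefficients, where

$$v_j^0=f(j\tau),\qquad v_j^i=\frac{v_{j-1}^i+\tau v_j^{i-1}}{1+\alpha},\qquad v_0^i=0\quad(i\ge1).$$

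Write $f(t)=Ce^{tH}c$, and stack $e^{j\tau H}c,v_j^1,\dots,v_j^k$ in a vector $Y_j$. The pair consisting of $Y_j\otimes Y_j$ and $\tau\sum_{l=1}^j|r_l^{(k)}/\tau|^2$ obeys a linear one-step recurrence. Its matrix $W(\tau,\theta)$ is analytic and satisfies $W(0,\theta)=I$. Thus

$$W^m=\exp(\tau^{-1}\log W)$$

is analytic near $\{0\}\times\Theta$. It follows that $\|\boldsymbol r^{(k)}\|_2^2/\tau$ is analytic there. The same holds for $k=0$, with the positive value $\int_0^1|f|^2dt$ at $\tau=0$. ∎

Case 3 is the regression against $m$ carried out in [12], with backward Euler in place of the fifth-order Adams method and a fixed iteration budget. It needs no symmetry or structure of $K$. In case 2, (3.3) forces the optimal $\alpha$ to have order $h^{1/2}$, so fractional powers already occur for the heat equation.

## 4 Limits of parameter prediction

We now allow boundary closures. A *stencil family* of dimension $d$, with $\nu$ unknowns per node, is a sequence of symmetric integer matrices $G_n$, $n\ge2$, indexed by $\{1,\dots,\nu\}\times\{0,\dots,n-1\}^d$. The entry between $(i,z)$ and $(i',z')$ vanishes if $|z-z'|_\infty>1$. Otherwise it depends only on $i$, $i'$, $z'-z$ and the distances from $z$ to the faces, truncated at 2. A finite table therefore describes the whole family.

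All our matrices $G_n$ are positive semidefinite. We fix an integer $p$ and consider (1.1) with $\tau=1$ and

$$K_n=G_n+n^{-p}I . \tag{4.1}$$

The convergence factor is (3.1), and the optimum is taken over all MSKP parameters.

### 4.1 From programs to stencils

A *program* is a finite flow chart acting on $d-1$ registers with values in $\{0,\dots,n-1\}$. For a register $R$ and constants $0\le e<b$, it may use the following instructions.

- MUL$(b,e)$ replaces $R$ by $(bR+e)\bmod n$ and branches on the *overflow* $\lfloor(bR+e)/n\rfloor$.
- DIV$(b)$ replaces $R$ by $\lfloor R/b\rfloor$ and branches on the remainder.
- ZERO branches on whether $R=0$, and MAX sets $R=n-1$.
- STOP and ACCEPT end the run.

The program *accepts $n$* if it reaches ACCEPT when started from its first instruction with zero registers. It is *loop-free at $n$* if every run ends, whatever instruction and register values it starts from.

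**Lemma 4.1.** *From a program one can compute positive semidefinite stencil families $G_n^\pm$ which differ only in one symmetric pair of entries at a corner, and whose largest eigenvalues are at least 1. Let $V=\nu n^d$, and suppose that the program is loop-free at $n$.*

1. *If it does not accept $n$, then $G_n^+$ and $G_n^-$ are similar through a diagonal matrix of signs, and $\lambda_{\min}(G_n^\pm)\ge V^{-2}$.*
2. *If it accepts $n$, then $G_n^+$ is singular and $\lambda_{\min}(G_n^-)\ge V^{-2}$.*

*Proof.* We execute the program with a walker on the grid. The walker has $\nu$ internal states, senses which faces it touches, and moves by at most one in each coordinate. The first $d-1$ coordinates hold the registers, and the last is scratch space. At the beginning of an instruction the walker stops unless the scratch coordinate is zero. It also stops if it would leave the grid.

For MUL$(b,e)$, it counts the register down to zero and adds $b$ to the scratch coordinate for each unit. It then adds $e$. An increment at the far face is replaced by a walk back to zero and a raise of the overflow count. This count is kept in the internal state, and the walker stops if it would reach $b$. Finally the walker transfers the scratch coordinate to the register.

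For DIV$(b)$, it counts the register down, adds one to the scratch coordinate at every $b$-th unit, and transfers the result back. ZERO and MAX use the face sensors.

For ACCEPT, it enters a return state and decreases all coordinates to zero. Call the resulting configuration $t$. From $t$ it moves to the initial configuration $s$, which also lies at the origin.

There are $V$ configurations. Write $F(v)$ for the successor of a configuration $v$ at which the walker does not stop. Define

$$u^TG_n^\pm u=\sum_{\substack{v\ne t\\ v\text{ does not stop}}}(u_v-u_{F(v)})^2+\sum_{v\text{ stops}}u_v^2+(u_t\mp u_s)^2 . \tag{4.2}$$

These are stencil families, and their diagonal entries at $t$ are at least 1.

From any configuration, the walker stops or completes its current instruction in finitely many moves. Since the program is loop-free, every walk therefore stops or reaches $t$. Let $U$ be the set of configurations whose walk reaches $t$, including $t$ itself. No edge $v\to F(v)$, except possibly $t\to s$, joins $U$ to its complement.

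Suppose that the program does not accept $n$. Then $s\notin U$, and changing the sign of $u$ on $U$ interchanges the two forms. Every walk stops within $V$ moves. Thus each $u_v$ is a signed sum of at most $V$ distinct linear forms from (4.2). The Cauchy–Schwarz inequality gives $u_v^2\le V\,u^TG_n^\pm u$. Summing over $v$ proves part 1.

Suppose that the program accepts $n$. Then $s\in U$, and the indicator of $U$ lies in the kernel of $G_n^+$. There is exactly one cycle, the one containing $t\to s$. For $G_n^-$ and any $v$ on this cycle, $2u_v$ is a signed sum of the linear forms along it. Every other configuration leads to this cycle or to a stop. So each $u_v$ is a combination of at most $V$ distinct forms with coefficients of modulus at most 1, and the same bound follows. ∎

Combining this lemma with (2.1) and (3.3), we obtain the following for (4.1):

$$\operatorname{loss}\ge\frac{a\,n^{p/2}}5\ \text{ if } G_n\text{ is singular},\qquad \operatorname{loss}\ge\frac1{5\nu\,a\,n^d}\ \text{ if }\lambda_{\min}(G_n)\ge V^{-2}. \tag{4.3}$$

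### 4.2 Indistinguishable training data

A two-counter machine has finitely many instructions which increment, test and decrement two nonnegative counters. It is undecidable whether such a machine halts when started with zero counters [17].

**Theorem 4.2.** *Let $d=2$ and $p\ge5$. From any two-counter machine one can compute two families $K_n^\pm$ of the form (4.1), differing only in one symmetric pair of corner entries. They have a threshold $N_0$, which is infinite if the machine never halts and satisfies $5^S<N_0<\infty$ if it halts after $S$ steps, such that the following hold.*

1. *For $n<N_0$, the two families have the same MSKP convergence factor for every parameter triple, and $1-\rho^*\ge3/(5\nu n^2)$.*
2. *For $n\ge N_0$, the family $K_n^+$ has $1-\rho^*\le3n^{-p/2}$. Every parameter triple has loss at least $n^{p/4-1}/(5\sqrt\nu)$ on one of the two families.*

*Consequently, no computable function of $\nu$ bounds the finite thresholds $N_0$. It is also undecidable whether a given family (4.1) satisfies $(1-\rho^*)^{-1}=O(n^2)$.*

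*Proof.* After $j$ steps, represent the counters $c_1,c_2$ by $R=2^{c_1}3^{c_2}5^j$. The program first sets $R=1$ by MUL$(2,1)$. Each machine step begins with MUL$(5,0)$. An increment is a multiplication by 2 or 3. A test or decrement is a division by 2 or 3, undone by MUL if the counter is zero or is to remain unchanged. The program stops on any nonzero overflow, and when a machine step begins with $R=0$. It accepts if the machine halts.

For an arbitrary positive register value, a completed machine step multiplies $R$ by at least $5/3$. The program is therefore loop-free at every $n$. If the machine halts, let $N_0$ be one more than the largest register value in its run. The program accepts exactly the sizes $n\ge N_0$.

Lemmas 3.1 and 4.1 give part 1 and the first claim of part 2. The product of the two bounds in (4.3) is $n^{p/2-2}/(25\nu)$, which gives the second claim.

A computable bound on $N_0$ would bound the halting time. Also, $K_n^+$ satisfies $(1-\rho^*)^{-1}=O(n^2)$ exactly when the machine does not halt. Both consequences now follow from the undecidability of halting. ∎

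The theorem applies to any predictor whose input consists of convergence factors or optimal parameters measured at sizes below $N_0$. Exact data and unlimited computation make no difference.

### 4.3 A fixed family with hard parameters

We next let the predictor know the stencil.

**Theorem 4.3.** *Let $\mathcal L\subset\{0,1\}^*$ be decidable in linear space. Let $d\in\{2,3\}$ and $0<\gamma<p/4-d/2$. There are a family (4.1) of dimension $d$ and an encoding of words by sizes with the following property. If $w$ is long enough, $n$ encodes $w$, and $(\alpha,\beta,\omega)$ has loss at most $n^\gamma$ at size $n$, then*

$$w\in\mathcal L\quad\Longleftrightarrow\quad\alpha<n^{-p/4-d/2}. \tag{4.4}$$

*The encodings are as follows.*

1. *For $d=2$, each $w$ is encoded by a size with $O(|w|)$ digits, computable in polynomial time.*
2. *For $d=3$, there is an even base $b$ such that every $n\in(b^{l+1},b^{l+2}]$ encodes the word formed by the parities of the last $l$ digits of $n-1$.*

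*Proof.* It suffices to construct a program that is loop-free at the encoding sizes and accepts exactly those which encode words of $\mathcal L$. Indeed, take $G_n=G_n^+$. By (4.3), a triple with loss at most $n^\gamma$ satisfies

$$a\le5n^{\gamma-p/2}\ \text{ if } w\in\mathcal L,\qquad a\ge\frac{n^{-\gamma-d}}{5\nu}\ \text{ if } w\notin\mathcal L .$$

Since $\gamma-p/2<-p/4-d/2<-\gamma-d$, this gives (4.4) for large $n$.

*Sweeps.* Choose a halting one-tape Turing machine for $\mathcal L$ that uses only the cells containing ${\vdash}w$ and can sense the last cell. Let $\Gamma$ be the alphabet of cell contents, including the head and its state. One machine step is a left-to-right pass with finite memory and a delay of one cell. We define its local rule arbitrarily on invalid neighbourhoods.

Give each cell an extra digit in base $|\Gamma|$. These digits form a counter, initially zero, with the least significant digit on the left. A *sweep* performs one machine step and increases the counter by one. It executes ACCEPT if it reads an accepting state. It executes STOP if it reads a rejecting state, if the tape is empty, or if the counter overflows. A halting computation never repeats a configuration, so its counter does not overflow.

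*Dimension three.* Code the extended cell contents by nonzero digits in an even base $b$. The two registers act as stacks of digits under MUL and DIV.

Apply MAX to the first register. Transfer the parities of its digits, as initial cells, to the second register. A delay of two digits allows the program to discard the two leading digits. Then push the initial cell ${\vdash}$.

Now repeatedly sweep from the second register into the first, and copy the result back. Stop on any overflow or invalid digit. The tape has $l+1$ digits, so it fits below $n$ and the computation is correct.

From an arbitrary starting point, each pass empties a register and therefore ends. After the first completed copy, every sweep increases the counter on a tape of fixed length. Hence the program is loop-free.

*Dimension two: the encoding.* Only one register is available. We use it as a queue of digits, with the most significant digit at the front.

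Give each cell a colour, 0 or 1, and add a separator $\#$. Number these letters $1,\dots,c$. Choose the numbering so that the initial cells for ${\vdash}$, $0$ and $1$, with colour and counter digit zero, receive the numbers $6$, $2$ and $4$. Put $b=8c$ and $l=|w|+1$. Let $r$ be the $l$-digit number spelled by the initial tape, and define

$$n=b^L-r,\qquad L=2l+2 .$$

The operation APPEND$(e)$ is MUL$(b,e)$, followed by STOP on nonzero overflow. Each repeated MUL or DIV below stops the program if it finds $R=0$. The operation FETCH has four steps.

1. Stop if $R=0$. Otherwise APPEND$(1)$.
2. Repeat MUL$(b,0)$ until a nonzero overflow $k$ occurs. Stop if $k>c$.
3. Repeat DIV$(b)$ until the remainder is $6k$. Stop if an odd remainder occurs.
4. Repeat DIV$(b)$ until the remainder is nonzero. Return $k$.

*Claim.* For every register value, FETCH either stops or deletes and returns the leading digit of $R$. It does not stop if $R>0$ has at most $l+1$ digits and its leading digit is at most $c$.

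To prove the claim, put $y=bR+1$ and suppose that step 2 performs $j$ multiplications. The register then contains

$$R'=b^jy-kn=(b^jy-kb^L)+kr .$$

The number $kr$ has $l$ digits. Its leading digit is $6k<b-1$, and each other digit is $2k$ or $4k$.

If $j<l$, the last $j$ digits of $R'$ are those of $kr$, and the next digit is odd. Step 3 therefore stops.

If $j\ge l$, then $kr<b^j$. Also $j<L$, because $b^{j-1}y<n$ and $y>b$. The number $b^jy-kb^L$ is thus a multiple of $b^j$ lying in $(-b^j,b^L)$, so it is nonnegative. Hence $k$ is the leading digit of $y$, and

$$R'=b^jy'+kr,$$

where $y'$ is $y$ with its leading digit deleted. Steps 3 and 4 remove $kr$, the intervening zeros and the appended digit 1. This proves the first assertion.

For the second assertion, let $R$ have $i\le l+1$ digits and leading digit $k_0\le c$. Any number with at most $L$ digits and leading digit $k_0$ is less than $(c+1)b^{L-1}\le n$. The first overflow therefore occurs at $j=L-i\ge l+1$. Since $(k_0+1)r<b^j$,

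$$0\le b^jy-k_0n\le b^L-b^j+k_0r<n .$$

So the overflow equals $k_0$, and FETCH succeeds. The claim is proved.

*Dimension two: the program.* Set $R=1$ and repeat MUL$(b,0)$ until an overflow occurs. This leaves $R=b^L-n=r$, the initial tape.

Now perform sweeps which expect the colours $0,1,0,\dots$ in turn. A sweep appends $\#$ and then fetches letters until it obtains a separator. It appends the updated cells with the opposite colour, and it stops on fetching a cell of the wrong colour. In the genuine computation the queue never holds more than $l+1$ letters. By the claim, the program accepts exactly when $w\in\mathcal L$.

It remains to check runs from arbitrary instructions and register values. Each repeated MUL or DIV ends, because it changes a positive register monotonically. Thus an unfinished loading stage or FETCH ends, and all later calls of FETCH obey the claim. Every sweep ends too, since it cannot fetch a cell appended during that same sweep without stopping.

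Suppose that a run were infinite. Every digit would eventually leave the front of the queue, so after some time the queue would contain only appended letters. The separators would divide it into segments. Each further sweep would move the first segment to the back and increase its counter by one. The sum of the counters would then grow without bound, although there are only $n$ register values. This contradiction shows that the program is loop-free. ∎

**Corollary 4.4.** *For every $\gamma>0$ there is a fixed two-dimensional family (4.1) with the following property. If an algorithm running in time polynomial in $\log n$ returns MSKP parameters with loss at most $n^\gamma$ for all large $n$, then $\mathrm P=\mathrm{PSPACE}$. If Boolean circuits of size polynomial in $\log n$ do so, then $\mathrm{PSPACE}\subset\mathrm{P/poly}$.*

*Proof.* Apply Theorem 4.3 with $p>4\gamma+4$ to the language of true quantified Boolean formulas. This language is PSPACE-complete and decidable in linear space. The test (4.4) amounts to comparing $\alpha^4n^{p+4}$ with 1. ∎

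The circuit statement covers trained models whose description and evaluation cost are polynomial in $\log n$, however long their training takes.

In three dimensions, a uniformly random size in $(b^{l+1},b^{l+2}]$ encodes a uniformly random word of length $l$. A predictor that succeeds on a fraction $1-\delta$ of these sizes therefore decides $\mathcal L$ on a random word with probability at least $1-\delta$.

**Remark 4.5 (SOR).** Theorems 4.2 and 4.3 and Corollary 4.4 also hold for SOR applied to $K_n$. Here $\rho$ is the spectral radius, the constants depend on $\nu$, and $a=\min\{\omega,2-\omega\}$ replaces $\alpha$ in (4.4).

To see this, split each move of the walker into two, so that its graph is bipartite, and use the red–black ordering. The diagonal entries of $K_n$ lie between 1 and a constant depending on $\nu$. The Jacobi spectral radius is therefore $1-\zeta$, with $\zeta$ comparable to $\lambda_{\min}(K_n)$.

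Young's theory [22] gives $1-\rho^*\ge\sqrt\zeta$ and $1-\rho\le a$. It also shows that the square of each root of

$$\phi(r)=\omega\zeta r-(1-r)(r+1-\omega)$$

is an SOR eigenvalue. If $8\zeta\le a^2$, then $\phi(1-4\zeta/a)\le0<\phi(1)$, so $1-\rho\le8\zeta/a$. Otherwise this bound follows from $1-\rho\le a$. These inequalities replace (3.3) in the proofs.

## 5 Conclusion and future work

Prediction of splitting parameters from small systems has a rigorous basis for tame problems. Given sufficiently accurate data at sufficiently large training sizes, one kernel library yields asymptotically optimal parameters at exponentially larger sizes. Constant coefficients, symmetry and positive definiteness alone do not give such a guarantee. With two-dimensional boundary closures, the necessary training size has no computable bound, and approximate tuning is PSPACE-hard even for a fixed family.

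Three questions remain. First, the threshold in Theorem 2.4 depends on the problem, and the theorem needs far more accurate data than a search with step $0.01$ provides. It would be useful to identify broad classes that tolerate coarse data. Second, Proposition 3.2 does not treat the finite matrices of high-order boundary value methods. Third, our hard stencils use many unknowns per node, and we do not know whether scalar stencils can be equally hard.
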